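# Multilinear Hashing Can Approximate Every Even Hash Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilinear hash function outputs the sign of a product of linear projections, which may be random or learnt from data. This paper asks which functions such a bit can express. The model looks rigid, because each projection flips the bit along a whole hyperplane. We show that it is nevertheless universal: under any distribution on the sphere, every even Borel hash bit is approximated arbitrarily well by one multilinear bit. The proof splits wedges in the manner of a Kakeya set and gives explicit bounds. In dimension $d\ge3$, a random multilinear bit of order $\exp(\tilde O(d^2\log^2(1/\delta)/\epsilon))$ errs with probability at most $\epsilon$ at every point of margin $\delta$. For constant $\epsilon$, this is quasi-polynomial in a counting lower bound. For bounded inputs satisfying a polynomial margin condition, the error at order $m$ is $O(1/\log m)$. This rate is optimal among products whose bilinear factors do not cancel where the target is $+1$. Whether cancellation can improve it remains open.

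## 1. Introduction

Hashing with signs of random projections [5] is a standard tool for similarity search. It was adapted to point-to-hyperplane search by Jain et al. [12], with active learning as the main application. Liu et al. [14] then generated each bit from the product of two projections, and multilinear hashing [15] extended this to any even number $m$ of projections, called the order. With independent Gaussian projections, a point at angle $\alpha$ from the query hyperplane collides with it with probability $\frac12-\frac12(2\alpha/\pi)^m$. The same paper also learns the projections from data.

Once the projections are free, we need to know what there is to learn. Does a high order give access to every hash bit, or only to checkerboard-like ones? To our knowledge this has not been studied.

There is a good reason to expect the second answer. If a hyperplane occurs an odd number of times among the projections, the bit changes sign all along it. Consider a target equal to $-1$ on two small antipodal caps and $+1$ elsewhere. Every hyperplane passes far from the caps, so every non-constant multilinear bit makes errors far from the decision boundary. Moreover, a factor added to repair one region also flips distant regions.

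This paper shows that such errors can be packed into a set of arbitrarily small measure. *We construct a chain of thin wedges, each of which lies in a small common exceptional set except near one location.* Multiplying the bilinear bits of selected wedges then reproduces any even target. As a result, *multilinear hashing is a universal approximator, with explicit bounds on the order*. We also give two lower bounds, one for all multilinear bits and one for products that avoid cancellation. The orders involved are very large, so these are results on expressive power and not a practical indexing scheme.

Section 2 states the problem. Section 3 reviews related work and presents the construction. Section 4 derives universality and a convergence rate under a data distribution. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Formulation

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge3$. A *target* is a Borel function $f:\mathbb S\to\{-1,1\}$ with $f(-x)=f(x)$. Evenness is the natural requirement in hyperplane search, since $x$ and $-x$ are equally far from every hyperplane through the origin. The *margin* of $x$ is

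$$\operatorname{mg}_f(x)=\inf\{\|x-x'\|:x'\in\mathbb S,\ f(x')\ne f(x)\}.$$

**Definition 1** *A multilinear bit of even order $m$ is a product of $m/2$ bilinear factors,*

$$h(x)=\prod_{l=1}^{m/2}\operatorname{sgn}\big(u_{2l-1}^{\mathrm T}x\cdot u_{2l}^{\mathrm T}x\big),\qquad u_l\in\mathbb R^d\setminus\{0\}.\tag{1}$$

*It is clean at $x$ for the target $f$ if $h(x)=f(x)$ and, in case $f(x)=1$, every factor is positive at $x$.*

The empty product is $1$, and the value $\operatorname{sgn}0=0$ counts as an error. Being clean is stronger than being correct, because it forbids negative factors from cancelling in pairs where the target is $+1$. All our constructions have this stronger property.

Our goal is to make $h$ agree with $f$ with high probability, using a small order. Some bounds are sharper on the caps $\{x\in\mathbb S:|x_d|\ge\kappa\}$. These contain the inputs obtained by appending a constant $1$ to a bounded feature vector and normalizing, which is the preprocessing in [15]. Throughout, $C$ and $c$ denote positive absolute constants.

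## 3. Random Multilinear Approximation

We first review related work, then build a family of wedges that does not depend on the target, and finally select factors from it.

### 3.1. Related Work

**Hyperplane Hashing:** The embedding hash of [12] is the sign of a random quadratic form, and the bilinear hash of [14] is the case $m=2$ of (1). Both are even. These works and [15] study collision probabilities, and [14, 15] also give learning procedures. They do not describe which functions (1) can approximate.

**Parity Machines:** A product of threshold units is known in neural network theory as a parity machine. Constructive algorithms fit finite training sets with it [1, 16], but they add units as the sample grows and give no guarantee on unseen points. Classical universal approximation [9] uses real linear combinations of units, and its duality argument does not apply to a parity.

**Efficient Coverings:** The closest results are geometric. Davies [10] showed that a measurable planar set can be covered by a union of lines without increasing its measure. Csörnyei [8] extended this to other measures, Falconer [11] proved the higher-dimensional dual form known as the digital sundial, and [3, 4] treat curves. These theorems concern unions of infinitely many lines or curves, and do not control the parity of a finite cover. We borrow from this literature the Venetian blind idea of replacing a segment by a fine zigzag; see also [2]. Our splitting rule keeps all pieces in a single chain, which fixes the parity, and localizes them in every direction with an explicit count. The rate $1/\log m$ is familiar from planar Kakeya sets [6, 13], and our second lower bound is a weighted form of Córdoba's argument [6].

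Table 1 summarizes our bounds.

**Table 1.** Bounds on $\log m$ for error $\epsilon$. Lower bounds are for worst-case targets and sufficiently small $\delta$ and $\epsilon$.

| Inputs | Upper bound | Lower bound |
|---|---|---|
| margin $\ge\delta$, $\lvert x_d\rvert\ge\delta$ | $O(d^2\log d\,\log^2(d/\delta)/\epsilon)$ | $\Omega(d\log(1/\delta))$; if clean, also $\Omega(\log(1/\delta)/\epsilon)$ |
| margin $\ge\delta$, whole sphere | $O(d^2\log d\,\log^2(d/(\delta\epsilon))/\epsilon)$ | as above |
| fixed target and distribution as in Theorem 3 | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ if clean |

### 3.2. Wedge Splitting

Put $k=d-1$, and let

$$\mathcal A=\{t\in\mathbb R^k:t_1+\dots+t_k=1\},\qquad \Delta=\{t\in\mathcal A:t\ge0\}.$$

Normalize volume on $\mathcal A$ so that $|\Delta|=1$. We work in $\mathcal A\times\mathbb R$, with points $(t,y)$ and the product measure. The *wedge* between two affine functions $a,a^+$ on $\mathcal A$ is the set where $(y-a(t))(y-a^+(t))<0$.

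Fix a depth $n\ge1$ and steps $\eta_0,\dots,\eta_{n-1}$ with

$$0<\eta_\ell\le\tfrac18,\qquad \eta_{\ell+1}\le\tfrac98\eta_\ell,\tag{2}$$

and write $s_\ell=\prod_{j<\ell}(1-\eta_j)$.

**Definition 2** *A node at level $\ell$ consists of a simplex $K\subseteq\Delta$ that is a translate of $s_\ell\Delta$, an index $i\le k$, a weight $w>0$ and an affine function $a$. Let $\lambda_1,\dots,\lambda_k$ be the barycentric coordinates of $K$, viewed as affine functions on $\mathcal A$. The node starts at $a$ and ends at $a^+=a+w\lambda_i$. We write $I(t)$ for the closed interval with endpoints $a(t)$ and $a^+(t)$.*

There are $k$ roots. The $i$-th has $K=\Delta$, index $i$, weight $1$ and $a=t_1+\dots+t_{i-1}$.

A node at level $\ell<n$ is split as follows, with $\eta=\eta_\ell$. Move its $i$-th facet inward to obtain $K'=\{t\in K:\lambda_i(t)\ge\eta\}$. The barycentric coordinates of $K'$ are

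$$\lambda_i'=\frac{\lambda_i-\eta}{1-\eta},\qquad \lambda'_j=\frac{\lambda_j}{1-\eta}\quad(j\ne i).$$

Since they sum to $1$,

$$\lambda_i=\lambda'_i+\eta\sum_{j\ne i}\lambda'_j.\tag{3}$$

The node has $k+1=d$ children, all with simplex $K'$. Their pairs of index and weight are, in order,

$$(i,w/2),\quad(i,w/2),\quad\text{and}\quad(j,\eta w)\ \text{ for } j\ne i.$$

The first child starts at $a$, and each later child starts where the previous one ends. By (3), the last child ends at $a^+$. Hence the $kd^n$ leaves at level $n$ form a chain from the constant function $0$ to the constant function $1$.

We add a subscript to indicate the node when necessary.

**Lemma 1** *Let $\nu$ be a node at level $\ell<n$, and let $t\in K_\nu$. For every descendant $\omega$ of $\nu$, each point of $I_\omega(t)$ is within $5\eta_\ell w_\nu$ of $I_\nu(t)$.*

**Proof** First consider one split of any node, evaluated at any $t\in\mathcal A$. Since $\|\lambda\|_1\ge1$,

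$$\|\lambda'\|_1\le\frac{\|\lambda\|_1+\eta}{1-\eta}\le\frac97\|\lambda\|_1 .$$

Each endpoint of a child has the form $a+\theta w\lambda_i'+\eta w\sum_{j\in J}\lambda_j'$, where $\theta\in\{0,\frac12,1\}$ and $i\notin J$. By (3), it differs from the point $a+\theta w\lambda_i$ of the parent's interval by

$$\Big|\eta w\sum_{j\ne i}(\mathbf 1_{j\in J}-\theta)\lambda'_j\Big|\le\tfrac97\,\eta w\|\lambda\|_1.$$

The same bound then holds for the distance from any point of the child's interval to the parent's interval.

A child has at most half the weight of its parent. By (2), passing from an internal node to an internal child therefore multiplies $\eta w\|\lambda\|_1$ by at most $\frac98\cdot\frac12\cdot\frac97=\frac{81}{112}$. At $\nu$ we have $\|\lambda(t)\|_1=1$, because $t\in K_\nu$. Summing along the branch gives the bound $\frac97\cdot\frac{112}{31}\eta_\ell w_\nu<5\eta_\ell w_\nu$. □

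Over the layer $K_\nu\setminus K'_\nu$, the interval $I_\nu(t)$ has length less than $\eta_\ell w_\nu$. By Lemma 1, all descendants of $\nu$ are confined there to the thin set

$$E_\nu=\{(t,y):t\in K_\nu\setminus K'_\nu,\ |y-a_\nu(t)|\le6\eta_\ell w_\nu\}.$$

Let $\mathcal E_\ell$ be the union of the sets $E_\nu$ over all nodes at levels less than $\ell$.

**Lemma 2** *For every $\ell\le n$, we have $|\mathcal E_\ell|\le12d^2\sum_{j<\ell}\eta_j^2$.*

**Proof** A split multiplies the total weight by $1+(k-1)\eta$ and the volume of the simplex by $(1-\eta)^{k-1}$. The product of these factors is at most $1$. Hence the sum of $w_\nu|K_\nu|$ over any level is at most its initial value $k$.

At level $j$, we have $|K_\nu\setminus K'_\nu|\le k\eta_j|K_\nu|$, so $|E_\nu|\le12k\eta_j^2w_\nu|K_\nu|$. Summing over nodes and levels gives the claim. □

Thus a step shrinks the simplices by a fraction $\eta$, but costs only $O(d^2\eta^2)$ in measure. Small steps localize the wedges at an arbitrarily small total cost.

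To make this precise, give each leaf $\omega$ the *anchor* $p_\omega=(t_\omega,a_\omega(t_\omega))$, where $t_\omega$ is the centroid of $K_\omega$.

**Lemma 3** *Let $\ell\le n$ and $(t,y)\in(\Delta\times\mathbb R)\setminus\mathcal E_\ell$. If a leaf $\omega$ satisfies $y\in I_\omega(t)$, then $\|(t,y)-p_\omega\|_\infty\le7s_\ell$.*

**Proof** Let $\nu$ be the level-$\ell$ node on the branch leading to $\omega$. If $t\notin K_\nu$, then some earlier node $\nu'$ on the branch has $t\in K_{\nu'}\setminus K'_{\nu'}$. Lemma 1 would give $(t,y)\in E_{\nu'}$, which is excluded. So both $t$ and $t_\omega$ lie in $K_\nu$, and $\|t-t_\omega\|_\infty\le s_\ell$.

Applying Lemma 1 at these two points gives

$$|y-a_\nu(t)|\le2w_\nu,\qquad |a_\omega(t_\omega)-a_\nu(t_\omega)|\le2w_\nu .$$

These inequalities are immediate if $\nu=\omega$. Also $w_\nu\le2^{-\ell}\le s_\ell$.

Lemma 1 applied to the root shows that $a_\nu$ takes values in $[-\frac58,\frac{13}8]$ on $\Delta$. Since $a_\nu$ is affine and $K_\nu$ is a translate of $s_\ell\Delta$, we get $|a_\nu(t)-a_\nu(t_\omega)|\le3s_\ell$. The three bounds add up to $7s_\ell$. □

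### 3.3. Random Multilinear Bits

We now move the wedges to the sphere. Write $X(z)=(z,1)/\|(z,1)\|$ for $z\in\mathbb R^k$. This map is $1$-Lipschitz, because radial projection is $1$-Lipschitz outside the open unit ball.

---

**Algorithm 1** Random Multilinear Approximation.

**Input:** a target $f$, a number $\kappa\in(0,1]$, and steps satisfying (2).

1. Build the leaves as in Section 3.2.
2. Independently draw $\tau$ uniformly from $\{t\in\mathcal A:t_j\ge\frac1{2k^2}\text{ for all }j\}$ and $\upsilon$ uniformly from $(\frac14,\frac34)$.
3. With $\beta=\kappa/(2k^3)$, define the affine bijection $\Phi:\mathbb R^k\to\mathcal A\times\mathbb R$ by
$$\Phi(z)=\Big(\tau+\beta\big(z_1,\dots,z_{k-1},-\textstyle\sum_{j<k}z_j\big),\ \upsilon+\beta z_k\Big).$$
4. Keep the leaves $\omega$ with $f(X(\Phi^{-1}(p_\omega)))=-1$.

**Output:** the product, over the kept leaves, of $b_\omega=\operatorname{sgn}\big((y-a_\omega(t))(y-a^+_\omega(t))\big)$, where $(t,y)=\Phi(z)$ and $z=(x_1,\dots,x_k)/x_d$.

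---

Each expression $y-a(t)$ equals $u^{\mathrm T}x/x_d$ for some vector $u$, whose $k$-th coordinate is $\beta\ne0$. Since $x_d^2>0$, each $b_\omega$ is a bilinear factor, and we extend it as such to the whole sphere. The output is therefore a multilinear bit of order at most $2d^{n+1}$.

**Lemma 4** *Let $B=14d^4/\kappa$. If $|x_d|\ge\kappa$ and $\operatorname{mg}_f(x)\ge Bs_\ell$ for some $\ell\le n$, then the output of Algorithm 1 is clean at $x$ with probability at least $1-48d^2\sum_{j<\ell}\eta_j^2$.*

**Proof** By evenness, assume $x_d>0$. Then $x=X(z)$ with $\|z\|\le1/\kappa$. Each coordinate of $\Phi(z)-(\tau,\upsilon)$ has absolute value at most $1/(2k^2)$, so $(t,y)=\Phi(z)$ lies in $\Delta\times(0,1)$.

The range of $\tau$ has volume $(1-\frac1{2k})^{k-1}\ge\frac12$, so the random point $(t,y)$ has density at most $4$. By Lemma 2, with the stated probability it avoids $\mathcal E_\ell$ and the graphs of all $a_\omega$ and $a_\omega^+$. Assume that it does.

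The leaves form a chain from $0$ to $1$, so the product over *all* leaves telescopes:

$$\prod_\omega b_\omega=\operatorname{sgn}\big(y(y-1)\big)=-1 .$$

Hence an odd number of leaves have $b_\omega=-1$. For each of them, Lemma 3 gives

$$\|x-X(\Phi^{-1}(p_\omega))\|\le7\sqrt k\,s_\ell/\beta<Bs_\ell\le\operatorname{mg}_f(x).$$

The target thus has the value $f(x)$ at all their anchors. If $f(x)=-1$, all these leaves are kept and the output is $-1$. If $f(x)=1$, none is kept and every factor is positive. □

**Theorem 1** *Let $f$ be a target and let $\delta,\epsilon\in(0,\frac12]$.*

*(1) There is a random multilinear bit of order at most $m$, where*

$$\log m\le C\,d^2\log d\,\frac{\log^2(d/\delta)}{\epsilon},$$

*that is clean with probability at least $1-\epsilon$ at each $x$ with $\operatorname{mg}_f(x)\ge\delta$ and $|x_d|\ge\delta$.*

*(2) The condition $|x_d|\ge\delta$ can be dropped if $\log(d/\delta)$ is replaced by $\log(d/(\delta\epsilon))$.*

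**Proof** (1) Take $\kappa=\delta$ and put $J=\ln(14d^4/\delta^2)$. Use the constant step $\eta=\epsilon/(96d^2J)$ and the depth $n=\lceil J/\eta\rceil\le2J/\eta$. Then $Bs_n\le Be^{-J}=\delta$ and $48d^2n\eta^2\le\epsilon$. Lemma 4 applies with $\ell=n$, and $m=2d^{n+1}$ satisfies the stated bound.

(2) Let $Q$ be a uniformly random orthogonal matrix, and put $\delta'=\min\{\delta,\epsilon/(2\sqrt d)\}$. A coordinate of a uniform point of $\mathbb S$ has density at most $\sqrt d/2$. So for each $x$, the event $|(Qx)_d|<\delta'$ has probability at most $\epsilon/2$. Apply (1) to $f\circ Q^{-1}$ with parameters $\delta'$ and $\epsilon/2$, and evaluate the resulting bit at $Qx$. □

The guarantee holds at each point separately, so it requires no assumption on the data distribution. If $f$ depends only on the direction of a low-dimensional projection of $x$, the theorem can be applied in that subspace. For example, the AND of two bilinear bits involves at most four dimensions, and a uniform input has margin below $\delta$ there with probability $O(\delta)$. It is therefore approximated under the uniform distribution at order $\exp(O(\epsilon^{-1}\log^2(1/\epsilon)))$, whatever $d$ is.

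## 4. Approximation under a Data Distribution

Learning selects one set of projections for a given distribution $\mu$. In this section we show what the best such choice achieves.

### 4.1. Universality

**Theorem 2** *For every Borel probability measure $\mu$ on $\mathbb S$, every target $f$ and every $\epsilon>0$, there is a multilinear bit $h$ with $\mu(h\ne f)\le\epsilon$.*

**Proof** Assume $\epsilon\le1$. By inner regularity there are compact sets $F_\pm\subseteq\{f=\pm1\}$ with $\mu(F_+\cup F_-)\ge1-\epsilon/2$. Since $f$ is even, we may take both sets symmetric about the origin. Choose $\delta\le\frac12$ so that their distance is at least $2\delta$.

Let $\tilde f$ equal $-1$ at the points at distance less than $\delta$ from $F_-$, and $+1$ elsewhere. On $F_+\cup F_-$, this target agrees with $f$ and has margin at least $\delta$. Apply Theorem 1(2) to $\tilde f$ with error $\epsilon/2$. The expected value of $\mu(h\neq f)$ is at most $\epsilon$, so some outcome has the required property. □

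This has a direct consequence for hyperplane hashing. Following [15], encode a point $x$ by a code $F(x)$ and a hyperplane with unit normal $q$ by $-F(q)$. After a uniformly random orthogonal transformation $Q$, the collision probability is

$$P_F(q,x)=\mathbf P[F(Qx)=-F(Qq)].$$

**Corollary 1** *For every even Borel code $F:\mathbb S\to\{-1,1\}^b$ and every $\epsilon>0$, there is a code $H$ of $b$ multilinear bits with $|P_H(q,x)-P_F(q,x)|\le\epsilon$ for all $q,x\in\mathbb S$.*

**Proof** Approximate each bit of $F$ with error $\epsilon/(2b)$ under the uniform distribution. Both $Qx$ and $Qq$ are uniform, so with probability at least $1-\epsilon$ the two codes agree at both points. □

With independent projections, raising the order flattens the collision curve to $\frac12$ at every angle below $\pi/2$. In Corollary 1 each projection still has a uniformly random direction. Dropping independence alone makes the curve of every even code attainable in the limit.

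### 4.2. Convergence Rate

Theorem 1 spends equal effort on all scales. When few points have a small margin, we can take larger steps at the fine scales.

**Theorem 3** *Suppose that $\mu$ is supported on $\{|x_d|\ge\kappa\}$ for some $\kappa>0$. Suppose also that, for some $A>0$ and $\gamma\in(0,1]$,*

$$\mu(\operatorname{mg}_f<r)\le Ar^\gamma\qquad\text{for all }r>0 .$$

*Then for every $m\ge2$, some multilinear bit of order at most $m$ is clean outside a set of $\mu$-measure at most $C'/\log m$. The constant $C'$ depends only on $d,\kappa,A,\gamma$.*

**Proof** Put $\eta=4\ln d/(\gamma\ln m)$. By enlarging $C'$, we may assume that $\eta\le\frac18$, which implies $m\ge4d^2$. Define recursively

$$\eta_\ell=\eta\,s_\ell^{-\gamma/2},$$

and let $n$ be the first level at which this expression exceeds $\frac18$. Consecutive steps have ratio at most $(8/7)^{1/2}<\frac98$, so (2) holds. For $\ell<n$,

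$$s_{\ell+1}^{\gamma/2}=s_\ell^{\gamma/2}(1-\eta_\ell)^{\gamma/2}\le s_\ell^{\gamma/2}-\gamma\eta/2 .$$

Hence $n\le2/(\gamma\eta)$, and the order is at most $2d^{n+1}\le2d\sqrt m\le m$. The choice of $n$ also gives $s_n^\gamma<64\eta^2$.

For each $x$ with margin at least $Bs_n$, apply Lemma 4 with the least $\ell$ such that $Bs_\ell\le\operatorname{mg}_f(x)$. Then $j<\ell$ holds exactly when $\operatorname{mg}_f(x)<Bs_j$. The expected measure of the set where the output is not clean is therefore at most

$$\mu(\operatorname{mg}_f<Bs_n)+48d^2\sum_{j<n}\eta_j^2\,\mu(\operatorname{mg}_f<Bs_j)\le AB^\gamma\big(64\eta^2+48d^2n\eta^2\big).$$

Since $n\eta\le2/\gamma$, this is at most $C'/\log m$. Some outcome does at least as well as the expectation. □

The dimension and the margin exponent $\gamma$ affect only the constant. A smooth decision boundary and a fractal one obey the same upper bound $O(1/\log m)$, provided that the margin condition holds.

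## 5. Lower Bounds

We now examine how far these orders are from optimal.

### 5.1. Arbitrary Multilinear Bits

**Theorem 4** *Let $\delta\le\frac18$ and $N=\lceil(4\delta)^{-(d-1)}\rceil$. Suppose that every target has a random multilinear bit of order at most $m$ that errs with probability at most $\frac14$ at each point of margin at least $\delta$ with $|x_d|\ge\delta$. Then $m\ge N/(8d\ln N)$.*

**Proof** By a volume argument, the ball of radius $\frac12$ in $\mathbb R^{d-1}$ contains $N$ points at mutual distances at least $2\delta$. Lift them vertically to the upper hemisphere. The lifted points and their antipodes are $2\delta$-separated. As in Theorem 2, every labelling of the $N$ points extends to a target with margin at least $\delta$ at each of them. By averaging, every labelling is matched at $3N/4$ or more points by some bit of order at most $m$.

Adding a tiny multiple of the last basis vector to each projection removes zero values without creating errors. One projection gives at most $2\sum_{j<d}\binom{N-1}{j}\le N^d$ sign patterns [7], including the all-positive one. So at most $N^{dm}$ patterns occur in total. By Hoeffding's inequality, each is within Hamming distance $N/4$ of at most a fraction $e^{-N/8}$ of the labellings. Therefore $N^{dm}e^{-N/8}\ge1$. □

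For constant $\epsilon$, Theorem 1 gives $\log m=O(\log^2N\,(\log\log N)^3)$. The construction is thus quasi-polynomial in this lower bound, uniformly in the dimension.

### 5.2. Products without Cancellation

**Theorem 5** *There are absolute constants $\delta_0,\epsilon_0>0$ with the following property. For every $d\ge3$ and $\delta\le\delta_0$, there are a target $f$ and a distribution $\mu$, supported on points with $|x_d|\ge\frac15$ and margin at least $\delta$, such that every bit that is clean with $\mu$-probability at least $1-\epsilon$, where $0<\epsilon\le\epsilon_0$, has order $m$ satisfying*

$$\log m\ge c\,\frac{\log(1/\delta)}{\epsilon}.$$

**Proof** (1) *The target.* Let $M=\lfloor1/(320\delta)\rfloor$, $T=1/M$ and $L=\ln M$. For small $\delta_0$ we have $L\ge\frac12\ln(1/\delta)\ge1$. Let $f(x)=-1$ exactly when $x_d\ne0$ and both $x_1/x_d$ and $x_2/x_d$ are within $T/4$ of $T\mathbb Z$.

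Identify $(t,y)\in\mathbb R^2$ with $X(t,y,0,\dots,0)$. Define two sets:

- $V$ consists of the points of $[-1,1]^2$ with both coordinates within $T/8$ of $T\mathbb Z$. Its area is $\frac14$.
- $U$ consists of the points of $[-3,3]^2$ with some coordinate at distance at least $3T/8$ from $T\mathbb Z$.

Let $\mu$ be uniform on $U\cup V$. On this set $x_d\ge\frac15$, and moving $x$ by less than $\delta$ changes each of the two ratios by less than $40\delta\le T/8$. So $f=-1$ on $V$ and $f=1$ on $U$, with margin at least $\delta$.

Take a bit as in the statement. Let $G\subseteq U$ be the set where some factor is negative. Then $|G|\le36\epsilon$. Likewise, some factor is negative at every point of $V$ outside a set of area $36\epsilon$. In particular $m\ge2$.

(2) *Tubes.* In the plane, each projection is an affine function, and the non-constant ones vanish on at most $m$ lines. Put $r=1/(100m)$. The points of $V$ within distance $r$ of these lines have area at most $6rm=0.06$. For small $\epsilon_0$, there remains a subset of $V$ of area at least $\frac18$ whose points are at distance at least $r$ from the lines and have a negative factor.

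At such a point $z$, choose a direction in which neither affine function of that factor decreases in absolute value. It exists because two closed half-planes through the origin share a nonzero vector. The factor stays negative when the open disc of radius $r$ about $z$ is moved any distance in this direction.

The sets $U$ and $V$ have the symmetries of the square. We may therefore assume that on a set $Z$ of area at least $\frac1{32}$ the direction is $(1,\sigma)$, with $|\sigma|\le1$ depending on the point.

Write $Z_t$ and $G_t$ for vertical slices. The set of $t_0\in[-1,1]$ with $|Z_{t_0}|\ge\frac1{128}$ has measure at least $\frac1{128}$. Moreover,

$$\int_{-1}^1\int_T^1|G_{t_0+\theta}|\,\frac{d\theta}\theta\,dt_0\le36\epsilon L .$$

So we can fix $t_0$ with $|Z_{t_0}|\ge\frac1{128}$ and $\xi(G)\le C\epsilon L$, where $\xi$ is the measure $dy\,d\theta/\theta$ on $\{(t_0+\theta,y):T\le\theta\le1\}$.

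Choose a maximal $4r$-separated set $y_1<\dots<y_p$ in $Z_{t_0}$. Then $2^{-10}\le pr\le1$. With the corresponding slopes $\sigma_i$, define

$$R_i=\{(t_0+\theta,y):T\le\theta\le1,\ |y-y_i-\sigma_i\theta|<r\}\subseteq[-3,3]^2.$$

Some factor is negative throughout $R_i$, so $R_i\cap U\subseteq G$. In each interval $jT\le\theta\le(j+1)T$, a quarter of the values put $t_0+\theta$ at distance at least $3T/8$ from $T\mathbb Z$. Hence

$$\xi(R_i\cap G)\ge2r\sum_{j=1}^{M-1}\frac1{4(j+1)}\ge\frac{rL}4.\tag{4}$$

(3) *Overlaps.* We have $\xi(R_i)=2rL$. For $i\ne j$, put $D=|y_i-y_j|\ge4r|i-j|$. The two tubes can overlap at $\theta$ only if $|\sigma_i-\sigma_j|\theta\in(D-2r,D+2r)$. Therefore

$$\xi(R_i\cap R_j)\le2r\ln\frac{D+2r}{D-2r}\le\frac{4r}{|i-j|}.$$

Apply the Cauchy–Schwarz inequality to $\sum_i\mathbf 1_{R_i}$ on $G$, and use (4):

$$\Big(\frac{prL}4\Big)^2\le\xi(G)\sum_{i,j}\xi(R_i\cap R_j)\le C\epsilon L\cdot pr\,(2L+8+8\ln p).$$

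Since $pr\ge2^{-10}$ and $L\geq1$, this gives $L\le C\epsilon(L+\ln p)$. For small $\epsilon_0$ it follows that $\ln p\ge cL/\epsilon$. Finally, $p\le100m$ and $m\ge2$, which proves the claim. □

For fixed $\delta$, the pair $(f,\mu)$ satisfies the hypotheses of Theorem 3. The rate $1/\log m$ in that theorem is therefore optimal for clean approximation. By averaging over $\mu$, so is the factor $1/\epsilon$ in Theorem 1(1). Theorem 5 does not cover bits that rely on cancellation where the target is $+1$.

## 6. Conclusions

We asked which functions a multilinear hash bit can express, and showed that it approximates every even Borel target under every distribution. With dependent projections, multilinear codes can also approach the collision curve of every even code. For constant error, the order we obtain is quasi-polynomial in the counting bound. For bounded inputs with a polynomial margin condition the error is $O(1/\log m)$, and this is sharp for clean products.

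Two questions remain. We do not know whether cancellation among the factors allows a faster rate, even for the AND of two bilinear bits. We also do not know whether the factor $\log^2(d/\delta)$ in Theorem 1 can be reduced to its first power.
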